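# Bounds for Learning Lossless Source Coding with a Context Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned source coder is frozen after training, but it can still adapt to the data in its context window. This paper asks how much training such a window can replace. The source is an arbitrary stationary Markov chain with $k\ge4$ states, with no mixing assumption. The training consists of $n$ independent sequences of $l$ transitions, and the coder sees the last $w\le l$ symbols.

We determine the minimax average redundancy within absolute constant factors, whenever it is below a constant. For $\ln^2k\le w\le k^2$ it is $\frac{k^2}{nl}+\frac{k}{n\sqrt w}$, and shorter and longer windows follow two other laws. In this middle range the second term falls only with the square root of the window, and training sequences longer than $k\sqrt w$ do not lower the order of the redundancy.

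For a fixed window $w<l$ we also find the exact constant. As $k\to\infty$ with $n\ge k$ and $nl/k^2\to\infty$, the redundancy is asymptotically $\max\{\frac{k^2}{2nl},\frac{k\ln k}{e(w+1)n}\}$ nats.

## I. Introduction

A learned coder is trained once and then used to compress new data from the same source. Høst-Madsen [1] asked how much training it needs before it beats a universal coder. He considered *frozen* coders, which are not updated after training, and found that for binary IID files of length $L$ about $L/\log L$ training symbols suffice. For binary Markov chains he trained on $n$ sequences of length $l$ and concluded that, when both are large, only the product $nl$ matters to first order. Larger alphabets and finite state machines were taken up in [2].

The frozen Markov coder of [1] looks at one past symbol. Coders in machine learning look at a long window. The older symbols in the window are useless if the Markov source is known, but they carry information about an unknown source. A frozen coder can therefore learn from its window what it missed in training. Cache language models [3] rely on this, and [4] studies learners that switch between a trained predictor and an in-context one. Our aim is to find how far a window can improve learned coding.

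In information theory the two extreme cases are understood. For a window and no training, Han, Jana and Wu [5] found the minimax rate. For training and a window of one symbol, Chen and Ma [6] found the rate $\ln(el)/(nl)$ for two states. For $k\ge3$ states they found $k^2/(nl)+k\ln k/n$, as long as this is below a constant. The Markov conclusion of [1] therefore does not hold uniformly over all chains. Chen and Ma leave open prediction from a longer test prefix, which is the problem considered here. Chains whose transition probabilities are bounded away from zero are treated in [7], [8].

A source is a pair $\theta=(\pi,P)$, where $P$ is a transition matrix on $\{1,\dots,k\}$ with rows $P_i$, and $\pi P=\pi$. The training consists of $n$ independent stationary sequences of $l$ transitions each, and we put $m=nl$. From the training the learner chooses a conditional distribution $\hat P(\cdot\mid x_1^w)$, which is then frozen and used for arithmetic coding. With $X_1,X_2,\dots$ an independent stationary test sequence, the minimax redundancy per symbol, in nats, is

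$$R^+(n,l,w)=\inf_{\hat P}\sup_\theta E\,D\big(P_{X_w}\,\|\,\hat P(\cdot\mid X_1^w)\big).$$

The expectation is over the training and the window. The case $w=1$ is the average criterion of [1]. If $R_L^+$ denotes the minimax redundancy per symbol of universal coding of files of length $L$, the learned coder beats the universal one when

$$R^+(n,l,w)\le R_L^+.\tag{1}$$

We show that for $k\ge4$ and $w\le l$ the redundancy has order $k^2/m+\rho(k,w)/n$ whenever this is at most one, where

$$\rho(k,w)=\begin{cases}\dfrac{k\ln k}{w},& w\le\ln^2k,\\[2mm] \dfrac{k}{\sqrt w},&\ln^2k\le w\le k^2,\\[2mm] \dfrac{k^2}{w}\ln\dfrac{ew}{k^2},& w\ge k^2.\end{cases}$$

The converse applies to every coder with window $w$, whatever its architecture. Section II proves this result and solves (1) up to constant factors. Section III finds the exact constant for fixed windows and large alphabets, which is new also for $w=1$.

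## II. General Windows

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

We say that state $i$ *occurs* in a training sequence if it is among the first $l$ symbols, so that its successor is observed. Let $N_i$ be the total number of occurrences of $i$, and $r_i$ the number of sequences in which it occurs. Then $r_i\sim\mathrm{Bin}(n,q_i)$, where $q_i\ge\pi_i$ is the probability that $i$ occurs in a given sequence. Put

$$\mu_i=EN_i=m\pi_i,\qquad T_i=l\pi_i/q_i\le l.$$

States with $\pi_i=0$ are omitted from the analysis. The Chernoff bound gives

$$\Pr(r_i\le2)\le p_i:=\Pr\big(\mathrm{Bin}(n-1,q_i)\le2\big)\le e^3e^{-nq_i/2}.\tag{2}$$

Our coder will trust the training for states with $r_i\ge3$ and learn the other states from the window. The first lemma replaces a mixing assumption. It says that the trusted states rarely have too few samples, and that the chain rarely moves from the other states into them.

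**Lemma 1.** *For every source and every $t\ge0$,*

$$\Pr(N_i\le t,\ r_i\ge3)\le C(t/\mu_i)^3,\qquad \Pr(N_i\le t,\ 1\le r_i\le2)\le p_i\,t/T_i.\tag{3}$$

*Moreover, $\Phi=\sum_{i,j}\pi_iP_{ij}\mathbf 1\{r_i\le2,\ r_j>r_i\}$ satisfies*

$$E\Phi\le Ck/m.\tag{4}$$

*Proof.* Let $f_i(t)$ be the probability that the stationary chain first visits $i$ at time $t$. By stationarity $f_i$ is nonincreasing, and $q_i=\sum_{t\le l}f_i(t)$. For a positive integer random variable $\sigma$, the function $t\mapsto\Pr(\sigma>l-t)$ is nondecreasing. Chebyshev's sum inequality therefore gives

$$\sum_{t=1}^l\frac{f_i(t)}{q_i}\Pr(\sigma>l-t)\le\frac1l\sum_{u=0}^{l-1}\Pr(\sigma>u)=\frac{E\min(\sigma,l)}{l}.\tag{5}$$

This also holds if $\sigma$ can be infinite. Let $\tau_i\ge1$ be the number of steps until the next visit to $i$, and let a subscript on $E$ or $\Pr$ denote the starting state. Decomposing according to the last occurrence gives the finite form of Kac's formula [9],

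$$q_i=\pi_iE_i\min(\tau_i,l).\tag{6}$$

Let $\nu$ be the number of occurrences of $i$ in a sequence, given that there is at least one. Suppose that the first is at time $t$. For an integer $a\ge1$, we then have $\nu\le a$ exactly when the sum $\sigma$ of the next $a$ return times exceeds $l-t$. By (5) and (6),

$$\Pr(\nu\le a)\le\frac{a\,E_i\min(\tau_i,l)}{l}=\frac a{T_i}.$$

Hence $\nu$ stochastically dominates a uniform variable on $[0,T_i]$. Given $r_i=r\ge1$, the count $N_i$ is a sum of $r$ independent copies of $\nu$, so

$$\Pr(N_i\le t\mid r_i=r)\le (t/T_i)^r/r!\le\big(et/(rT_i)\big)^r.$$

For $r\in\{1,2\}$ the probability is at most $\Pr(\nu\le t)\le t/T_i$, which gives the second part of (3). For $r\ge3$ it is at most $(et/(rT_i))^3$, since it is also at most one. The first part of (3) now follows from $nq_iT_i=\mu_i$ and

$$E[r_i^{-3};\,r_i\ge3]\le5E\frac1{(r_i+1)(r_i+2)(r_i+3)}\le\frac5{(nq_i)^3}.$$

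For $j\ne i$, let $h_{ji}$ be the probability that $i$ does not occur in a sequence, given that $j$ does. On this event the chain avoids $i$ after the first occurrence of $j$. By (5), applied to state $j$, we get $h_{ji}\le\frac1l\sum_{u<l}\Pr_j(\tau_i>u)$. Also

$$\sum_{j\ne i}P_{ij}\Pr\nolimits_j(\tau_i>u)=\Pr\nolimits_i(\tau_i>u+1)\le\Pr\nolimits_i(\tau_i>u).$$

Summing over $u$ and using (6),

$$\sum_{j\ne i}\pi_iP_{ij}h_{ji}\le q_i/l.\tag{7}$$

If $r_i\le2$ and $r_j>r_i$, then some sequence contains $j$ but not $i$, and $i$ occurs in at most two of the others. This has probability at most $nq_jh_{ji}p_i$, and also at most $p_i$. We use the first bound when $q_j\le2q_i$. When $q_j>2q_i$ we have $h_{ji}\ge\frac12$, and we use the second. In both cases

$$\Pr(r_i\le2,\ r_j>r_i)\le2(1+nq_i)\,p_i\,h_{ji}.$$

By (7) and (2), $E\Phi\le\frac2l\sum_iq_i(1+nq_i)p_i\le Ck/m$. ∎

We next estimate the row of a state with $N_i\ge1$. The successors of the occurrences of $i$, read in order, are the first $N_i$ terms of an infinite IID sequence with law $P_i$. To see this, draw such a sequence for every state in advance and use up one term at each occurrence [10]. Note that $N_i$ is not independent of these terms.

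We use the binary estimator of Braess and Sauer [11],

$$\phi_t(v)=\frac{v+\beta_v}{t+\beta_v+\beta_{t-v}},\qquad\beta_0=\tfrac12,\quad\beta_1=1,\quad\beta_v=\tfrac34\ \ (v\ge2).$$

In this section only $\frac12\le\beta_v\le1$ matters. Let $B_j$ count symbol $j$ among the first $t$ terms, and put

$$\tilde P_t(j)=\frac{\phi_t(B_j)}{s},\qquad s=\sum_j\phi_t(B_j),\qquad\Delta_t=D(P_i\|\tilde P_t).$$

Fix $0<\delta\le\frac12$. Our estimate $\hat P_i$ is the average of $\tilde P_t$ over the integers $t\in((1-\delta)N_i,N_i]$. There are at least $\delta N_i$ of them, so by convexity

$$\Lambda_i:=D(P_i\|\hat P_i)\le\frac1{\delta N_i}\sum_{(1-\delta)N_i<t\le N_i}\Delta_t.\tag{8}$$

**Lemma 2.** *For every event $A\subseteq\{r_i\ge3\}$,*

$$\pi_iE[\Lambda_i;A]\le\frac{Ck}{\delta m}\min\big\{\Pr(A)^{1/6},\,(\mu_i/k)^{3/4}\big\}.\tag{9}$$

*In addition,*

$$\pi_iE[\Lambda_i;\,1\le r_i\le2]\le\frac{Ck}{\delta m}(l/k)^{3/4}.\tag{10}$$

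*Proof.* We first show that

$$\|\Delta_t\|_2\le C\min\{k/t,\ (k/t)^{1/4}\},\tag{11}$$

where $\|\cdot\|_2$ is the root mean square. Write $\phi_j=\phi_t(B_j)$ and $\chi=\sum_j(P_{ij}-\phi_j)^2/\phi_j$. By Jensen's inequality,

$$\Delta_t\le\ln\Big(s\sum_j\frac{P_{ij}^2}{\phi_j}\Big)=\ln\big(s(\chi+2-s)\big)\le2\ln(1+\chi/2)\le\min\{\chi,C\chi^{1/4}\}.$$

We have $\phi_j\ge(B_j+1)/(6t)$ and $|\phi_j-B_j/t|\le1/t$. With $\lambda=tP_{ij}$, the $j$th term of $\chi$ is therefore at most

$$\frac6t\cdot\frac{(|B_j-\lambda|+1)^2}{B_j+1}.$$

The binomial moments satisfy $E|B_j-\lambda|^8\le C(1+\lambda)^4$ and $E(B_j+1)^{-4}\le C(1+\lambda)^{-4}$. By Cauchy–Schwarz each term has norm at most $C/t$. Hence $\|\chi\|_2\le Ck/t$, which proves (11).

Every $t$ in (8) satisfies $t\le N_i\le2t$. For any event $A\subseteq\{r_i\ge1\}$, Cauchy–Schwarz gives

$$E[\Lambda_i;A]\le\frac1\delta\sum_{t\ge1}\frac{\|\Delta_t\|_2}{t}\Pr(A,\ t\le N_i\le2t)^{1/2}.\tag{12}$$

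Suppose that $A\subseteq\{r_i\ge3\}$ and let $\alpha=\Pr(A)$. By (3), the last factor in (12) is at most $C\min\{(t/\mu_i)^{3/2},\alpha^{1/2}\}$. Using the first bound in (11) and splitting at $t=\mu_i\alpha^{1/3}$, the sum is at most $Ck\alpha^{1/6}/\mu_i$. Using the second bound and splitting at $t=\mu_i$, it is at most $C(k/\mu_i)^{1/4}$. Multiplying by $\pi_i=\mu_i/m$ gives (9).

For $A=\{1\le r_i\le2\}$ only $t\le2l$ contribute. By (3) and the second bound in (11), the sum is at most $C(kl)^{1/4}(p_i/T_i)^{1/2}$. We multiply by $\pi_i=q_iT_i/l$ and use $T_i\le l$ and $q_i\sqrt{p_i}\le C/n$. The result is at most $C(k/l)^{1/4}/n$, which gives (10). ∎

For the converse, let $K(g,w)$ be the minimax redundancy for $g$ states and window $w$ with *no* training. It is nonincreasing in $w$. We use two results of [5]. First, $K(g,w)$ is the supremum over priors of the Bayes redundancy [5, (20) and (22)]. Second, by [5, Theorem 1] there is an absolute constant $C_0$, which we may take to be at least 2, such that

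$$K(g,w)\ge\frac{g^2}{C_0w}\ln\frac w{g^2}\qquad\text{for }3\le g\le\sqrt w/C_0.\tag{13}$$

**Lemma 3.** *For $0<\eta<1$,*

$$R^+(n,l,w)\ge\frac{(1-1/k)^4}{2(1+\eta)}\left(\frac{m+k+2w}{(1-\eta)k^2}+\frac{160}{\eta^2}\right)^{-1}.\tag{14}$$

*For positive integers $b,g$ and $0<\epsilon\le1/b$,*

$$R^+(n,l,w)\ge b\epsilon(1-\epsilon)^n\,K(g,w)\qquad\text{if }bg<k,\tag{15}$$

$$R^+(n,l,w)\ge b\epsilon(1-\epsilon)^n\ln\big(k-b(w+1)\big)\qquad\text{if }b(w+1)<k.\tag{16}$$

*Proof.* In each case we bound the average redundancy under a prior. Hiding a chain in a rarely visited set of states is an idea from [5]. The hidden cycles below extend the hidden matching of [6].

*Dense chains:* Let $\xi_{ij}$ be independent, with density proportional to $\cos^2$ on $[-\eta/4,\eta/4]$ and vanishing at the endpoints. Its Fisher information is at most $160/\eta^2$. Obtain $Z$ from $\xi$ by subtracting the row and column means and adding the overall mean. Then $|Z_{ij}|\le\eta$, and $P_{ij}=(1+Z_{ij})/k$ is doubly stochastic. We take $\pi$ uniform.

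Relative entropy is the sum over symbols of

$$d(x,y)=x\ln\frac xy-x+y\ge\frac{(x-y)^2}{2\max(x,y)}.$$

Clipping the coder's probabilities to $[(1-\eta)/k,(1+\eta)/k]$ does not increase any of these terms. Write the clipped probabilities as $(1+\hat Z_{ij})/k$. The redundancy is then at least

$$\frac1{2(1+\eta)k^2}\sum_{i,j}E\big[(Z_{ij}-\hat Z_{ij})^2\mid X_w=i\big].\tag{17}$$

Fix $i,j$. Condition on $X_w=i$, which does not change the prior, and on all coordinates of $\xi$ except $\xi_{ij}$. The matrix $\partial Z/\partial\xi_{ij}$ has $(i,j)$ entry $(1-1/k)^2$, and its squared entries sum to at most one. A transition from a state whose probabilities are all at most $a/k$ therefore has Fisher information at most $a/((1-\eta)k^2)$ about $\xi_{ij}$.

The $m$ training transitions have $a=1$, and the initial states carry no information. Read backwards, the window is a chain with matrix $P^{\mathsf T}$ started at $i$. Its first step has $a=k$ and its later steps have $a\le2$. The total information is thus at most $(m+k+2w)/((1-\eta)k^2)$.

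By the van Trees inequality [12], the mean square error for an affine function of a scalar parameter is at least its squared slope divided by the sum of the data and prior informations. Applying this to each term of (17) gives (14).

*Hidden classes:* Take $b$ disjoint closed classes of $g$ states, each with stationary mass $\epsilon$. One further absorbing state has mass $1-b\epsilon$, and any remaining states have mass zero. Draw the chains inside the classes independently from a prior whose Bayes redundancy is arbitrarily close to $K(g,w)$.

For a given class, the test sequence lies in it and no training sequence does with probability $\epsilon(1-\epsilon)^n$, whatever the chains are. Given this event, the training is independent of the chain in that class and of the test sequence. The conditional redundancy is therefore at least the Bayes redundancy without training. Summing over the classes gives (15).

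*Hidden cycles:* Use the same masses, but let each class be a deterministic cycle of length $w+1$. The absorbing state is fixed. The symbols on the cycles are drawn uniformly without replacement from the other $k-1$ symbols.

Suppose that the test sequence lies in a cycle that the training missed, and reveal all the other cycles. The window shows $w$ symbols of this cycle, and the next symbol is uniform over the $k-b(w+1)$ symbols that remain. Its expected codelength is at least $\ln(k-b(w+1))$, while the source has entropy rate zero. This gives (16). ∎

The use of reducible chains is only a convenience. Replace the pair probabilities $\pi_iP_{ij}$ by $(1-\gamma)\pi_iP_{ij}+\gamma/k^2$ and let $\gamma\to0$. The redundancy of a fixed coder is a finite sum of nonnegative terms, each lower semicontinuous in this limit. All our lower bounds therefore hold also when the supremum is restricted to chains with positive transition probabilities.

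We can now prove the main result.

**Theorem 4.** *There are absolute constants $c,C>0$ such that for all $k\ge4$, $n\ge1$ and $1\le w\le l$,*

$$c\min\Big\{1,\ \frac{k^2}{m}+\frac{\rho(k,w)}n\Big\}\le R^+(n,l,w)\le C\Big(\frac{k^2}{m}+\frac{\rho(k,w)}n\Big).$$

*Proof.* For achievability take $\delta=\frac12$ and let $U=\{i:r_i\le2\}$. We first construct a code $Q(x_2^{w+1}\mid x_1)$ for a block, and then turn it into a coder with a sliding window.

*The block code:* For each nonempty $S\subseteq U$ define a sequential code $Q_S$ as follows.

- In a state $i\notin U$ it uses $\hat P_i$.
- In a state $i\in S$ it uses the add-one estimator on the alphabet $S\cup\{*\}$, based on the earlier departures from $i$ in the block. Any symbol outside $S$ counts as $*$, and the probability of $*$ is spread uniformly over all $k$ symbols.
- In a state of $U\setminus S$ it uses the uniform distribution.

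Let $Q$ be the mixture of the $Q_S$ with weights proportional to $(2k)^{-|S|}$; mixtures over subalphabets appear in [13]. The normalizing sum is at most $e^{1/2}-1<1$, so $Q\ge(2k)^{-|S|}Q_S$. If $U$ is empty, $Q$ uses the rows $\hat P_i$ throughout.

Consider a test block $X_1^{w+1}$. Let $V$ be the set of states of $U$ that appear in it, and let $g=|V|$. Let $M_i$ be the number of departures from $i$, and $F$ the number of transitions from $U$ to its complement. We claim that

$$\ln\frac{\prod_{t\le w}P_{X_tX_{t+1}}}{Q(X_2^{w+1}\mid X_1)}\le g\ln(2k)+\sum_{i\in V}\ln\binom{M_i+g}{g}+F\ln k+\sum_{t\le w:\,X_t\notin U}\ln\frac{P_{X_tX_{t+1}}}{\hat P_{X_t}(X_{t+1})}.\tag{18}$$

If $g=0$, all the $Q_S$ agree on the block, and (18) is an equality. Otherwise we compare with $Q_V$. On a string of length $M$ over $g+1$ symbols, the add-one estimator assigns at least $\binom{M+g}{g}^{-1}$ times the probability assigned by any IID law. We apply this to each row $i\in V$, with the law that gives $P_{ij}$ to $j\in V$ and the remaining mass to $*$. The symbol $*$ is used exactly $F$ times, at an extra cost of $\ln k$ each. This proves (18).

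We have

$$\binom{M+g}{g}=\sum_j\binom Mj\binom gj\le\sum_j\frac{(Mg)^j}{(j!)^2}\le e^{2\sqrt{Mg}}.$$

Since $\sum_iM_i\le w$, the second term of (18) is at most $2g\sqrt w$. For $w\ge k^2$ we instead use $\binom{M+g}g\le(e(1+M/g))^g$ and concavity, which bound that term by

$$g^2\ln\frac{e^2w}{g^2}\le gk\ln\frac{e^2w}{k^2}.$$

The last step holds because $x\ln(e^2w/x^2)$ increases for $x\le\sqrt w$. In all three ranges of $w$, the first two terms of (18) thus total at most $Cg\,w\rho(k,w)/k$.

The block is independent of the training and has at most $2l$ symbols. By (2), $Eg\le\sum_i2q_ip_i\le Ck/n$. By (4), $EF\le wE\Phi\le Cwk/m$. By (9), the last term of (18) has expectation

$$w\sum_i\pi_iE[\Lambda_i;\,r_i\ge3]\le Cwk^2/m.$$

The expectation of the left side of (18) is therefore at most $Cw(k^2/m+\rho(k,w)/n)$.

*The sliding window:* We use the averaging argument of [14] and [5, Lemma 6]. Let $Q_t$ be the conditional distribution under $Q$ of symbol $t+1$ given the first $t$ symbols, and put

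$$\hat P(\cdot\mid x_1^w)=\frac1w\sum_{t=1}^wQ_t(\cdot\mid x_{w-t+1}^w).$$

By convexity and stationarity its redundancy is at most $\frac1w\sum_tED(P_{X_t}\|Q_t(\cdot\mid X_1^t))$. By the chain rule this is $1/w$ times the expectation of the left side of (18). This proves the upper bound.

For the converse, (14) with $\eta=\frac12$ and $w\le m$ gives $R^+\ge c\min\{1,k^2/m\}$. It remains to show that $R^+\ge c\min\{1,\rho(k,w)/n\}$. In (15) and (16) we take $\epsilon=1/(2\max\{n,b\})$, so that

$$b\epsilon(1-\epsilon)^n\ge\tfrac14\min\{1,b/n\}.$$

*Long windows:* Suppose that $\sqrt w\ge C_0(k-1)$, so that $w>k^2$. Then (15) and (13), with $b=1$ and $g=k-1$, give $R^+\ge c\rho(k,w)/n$.

*Intermediate windows:* Suppose that $\sqrt w<C_0(k-1)$. Put

$$w'=\max\{w,\lceil9C_0^2\rceil\},\qquad g=\lfloor\sqrt{w'}/C_0\rfloor,\qquad b=\lfloor(k-1)/g\rfloor.$$

Then $3\le g\le k-1$ and $b\ge ck/\sqrt w$. By (13), $K(g,w)\ge K(g,w')\ge c$. Hence (15) gives

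$$R^+\ge c\min\{1,\ k/(n\sqrt w)\}.$$

This suffices whenever $\rho(k,w)\le2k/\sqrt w$. That inequality holds if $w\ge\ln^2k$. It also holds if $2(w+1)>k$, since then $w\ge k/4\ge\frac14\ln^2k$.

*Short windows:* In the remaining case $w<\ln^2k$ and $2(w+1)\le k$. We use (16) with $b=\lfloor k/(2(w+1))\rfloor\ge k/(8w)$, and get

$$R^+\ge c\min\{1,k/(nw)\}\ln k\ge c\min\{1,\rho(k,w)/n\}.\qquad∎$$

The proof shows where the square root comes from. Think of a hidden class as a topic with its own vocabulary. A window of length $w$ can learn the transitions of a topic with far fewer than $\sqrt w$ symbols. It cannot learn those of a topic with about $\sqrt w$ symbols, and the alphabet has room for $k/\sqrt w$ such topics. If each has probability about $1/n$, the training misses a constant fraction of them, however long its sequences are. The upper bound says that in the middle range no source is worse than this by more than a constant factor.

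We now return to the comparison with universal coding. Define the critical length $l_0=k^2/\rho(k,w)$.

**Corollary 5.** *There is an absolute constant $C_1$ such that the following holds for $k\ge4$, $1\le w\le l$ and $L\ge C_1k^2$. The smallest $m=nl$ that satisfies (1) is, within absolute constant factors,*

$$l+\frac{L}{\ln(L/k^2)}\Big(1+\frac l{l_0}\Big).$$

*Proof.* By [5, Theorem 1 and Lemmas 6 and 7], $R_L^+$ is within absolute constant factors of $(k^2/L)\ln(L/k^2)$ when $C_1$ is large. We enlarge $C_1$ so that $R_L^+$ is below the constant $c$ of Theorem 4. That theorem shows that the smallest admissible $n$ has order

$$\max\Big\{1,\ \frac{k^2(1+l/l_0)}{l\,R_L^+}\Big\}.$$

Multiplying by $l$ gives the result. ∎

The $L/\log L$ law of [1] thus survives, in the form $L/\ln(L/k^2)$, for training sequences up to the critical length. Beyond it, the required amount of training grows in proportion to $l$. For example, suppose that $\ln^2k\le w\le k^2$ and that the training files are as long as the files to be coded, so that $l=L$. The required amount is then of order

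$$\frac{L^2}{k\sqrt w\,\ln(L/k^2)}.$$

## III. Exact Constants for Fixed Windows

For a fixed window and a large alphabet the critical length can be located exactly. The two terms of Theorem 4 then combine as a maximum, because to first order a single state can contribute to only one of them.

**Theorem 6.** *Fix $w\ge1$. Let $k\to\infty$ with $l>w$, $n\ge k$ and $m/k^2\to\infty$. Then*

$$R^+(n,l,w)=(1+o(1))\max\Big\{\frac{k^2}{2m},\ \frac{k\ln k}{e(w+1)n}\Big\}.$$

*Proof.* The first term is a lower bound by (14), on letting $k\to\infty$ and then $\eta\to0$. The second is a lower bound by (16), with $\epsilon=1/n$ and $b=\lfloor(k-k/\ln k)/(w+1)\rfloor$.

For achievability we will use only $l>w$ and $k\to\infty$. The two terms are equal at

$$l^*=\frac{e(w+1)k}{2\ln k}.$$

Longer training sequences can be cut to length $\lfloor l^*\rfloor$. It therefore suffices to show that $R^+\le(1+o(1))k^2/(2m)$ for $w<l\le l^*$. In this range

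$$l=o(k),\qquad\frac{\ln k}{e(w+1)n}\le\frac k{2m}.\tag{19}$$

Fix $0<\delta\le\frac12$. All $o(\cdot)$ terms below are uniform over sources and states.

If the current state $i$ has $r_i\ge1$, the coder uses $\hat P_i$. Otherwise it uses an equal mixture of the uniform distribution and the empirical distribution of the window. In the second case we bound the redundancy by the codelength. This is at most $\ln(2w)$, plus $\ln k$ if the next symbol is absent from the window.

The term $\ln(2w)$ contributes at most $\ln(2w)\sum_iq_ie^{-nq_i}=O(k/n)=o(k^2/m)$. Transitions from an unseen state to a state $j$ with $r_j\ge1$ contribute at most $E\Phi\cdot\ln k=o(k^2/m)$, by (4). Finally, the next symbol equals $j$ and is absent from the window with probability $f_j(w+1)$. This is at most $q_j/(w+1)$, since $f_j$ is nonincreasing and $l>w$. Independently, $r_j=0$ with probability at most $e^{-nq_j}$. The redundancy is therefore at most

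$$o(k^2/m)+\sum_i(u_i+v_i),\qquad u_i=\frac{q_ie^{-nq_i}\ln k}{w+1},\qquad v_i=\pi_iE[\Lambda_i;\,r_i\ge1].\tag{20}$$

By (19), $u_i\le\frac k{2m}\,nq_i\,e^{1-nq_i}\le\frac k{2m}$. We divide the states into two regimes.

*Rare states:* Suppose that $\mu_i\le\sqrt{kl}$. Then $\mu_i=o(k)$, so (9) and (10) give $v_i=o(k/m)$. Hence $u_i+v_i\le(1+o(1))k/(2m)$.

*Frequent states:* Suppose that $\mu_i>\sqrt{kl}$. Then $nq_i=\mu_i/T_i\ge\sqrt{k/l}\to\infty$, so $u_i=o(k/m)$.

The count $N_i$ is a sum of independent variables in $[0,l]$, so its variance is at most $l\mu_i$. The event $G=\{|N_i-\mu_i|\le\delta^2\mu_i\}$ thus has probability $1-o(1)$. By (9) and (10), its complement contributes $o(k/m)$ to $v_i$.

On $G$ we use the theorem of Braess and Sauer [11]: for $B\sim\mathrm{Bin}(t,p)$ and $t\to\infty$,

$$\sup_pE\,D\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\phi_t(B))\big)=\frac{1+o(1)}{2t}.$$

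Since $\ln s\le s-1$, we have $\Delta_t\le\sum_jd(P_{ij},\phi_j)$. Each term is at most the corresponding binary relative entropy, which equals $d(P_{ij},\phi_j)+d(1-P_{ij},1-\phi_j)$. It follows that $E\Delta_t\le(1+o(1))k/(2t)$ as $t\to\infty$, uniformly in $k$ and $P_i$.

On $G$, every $t$ in (8) lies in the fixed interval

$$\big((1-\delta)(1-\delta^2)\mu_i,\ (1+\delta^2)\mu_i\big],$$

which contains at most $(\delta+2\delta^2)\mu_i+1$ integers. We extend the sum in (8) to this interval and use $N_i\ge(1-\delta^2)\mu_i$. Since $\mu_i\to\infty$,

$$\pi_iE[\Lambda_i;G]\le(1+C\delta+o(1))\frac k{2m}.$$

In both regimes $u_i+v_i\le(1+C\delta+o(1))k/(2m)$. Summing in (20) and letting $\delta\to0$ completes the proof. ∎

For the coder of [1], which has $w=1$, the threshold is $l^*=ek/\ln k$. In the limit of Theorem 6, every transition up to this length lowers the redundancy at the full parametric rate. The transitions after it have no first-order value in the worst case.

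## IV. Conclusions

For Markov sources with $k\ge4$ states and windows $w\le l$, the number of training symbols governs the minimax redundancy only up to a critical sequence length. Past that length the number of sequences governs it. As the window grows, the cost of having too few sequences first falls as $1/w$, then as $1/\sqrt w$, and finally as $\ln(ew/k^2)/w$. One simple principle achieves all three rates: trust the training for states seen in at least three sequences, and learn the others from the window.

We have not determined the exact constant in the square-root range, nor treated $k\le3$ or $w>l$. Our results concern average redundancy, and the sharp dependence on the error probability $P_e$ in the second criterion of [1] remains to be found. Finally, our coder mixes over subsets of the alphabet, and we have not considered its complexity.
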